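# Pure Adaptive Search and Metric Entropy in Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search draws each iterate from a base distribution conditioned on improvement. With the uniform base, it reaches accuracy $\varepsilon$ in at most $1+n\ln(kd/\varepsilon)$ expected iterations for a $k$-Lipschitz function on an $n$-dimensional convex body of diameter $d$. We show that on any compact metric space, a base chosen from the region and $\varepsilon/k$ needs at most $1+\ln\tau$ expected iterations, where $\tau$ is the fractional covering number at radius $\varepsilon/k$. This is optimal in the worst case to within an additive $0.43$ improvements, among all searches that either ignore the values of rejected points or have a uniformly bounded expected number of evaluations. On convex bodies the new bound never exceeds the old one and is at most $1+n\ln(1+kd/2\varepsilon)$. On a simplex at fixed accuracy it is *logarithmic* in the dimension. As in the original analysis, one exact conditional draw counts as one iteration.

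**Key Words:** Random search, global optimization, record values, metric entropy.

## 1 Introduction

In this paper we determine, up to a small additive constant, the best worst-case iteration count of pure adaptive search (PAS) on a given feasible region. PAS was analyzed for convex programs by Patel, Smith and Zabinsky [9]. Zabinsky and Smith [15, Theorem 5.3] then treated every $k$-Lipschitz objective on a convex body in $\mathbf R^n$ of diameter $d$. They showed that the number $N^*$ of iterations needed to come within $\varepsilon\le kd$ of the minimum satisfies

$$E(N^*)\le 1+n\ln(kd/\varepsilon). \tag{1}$$

Later work allowed hesitation [2], Boltzmann sampling [12] and Markov chain sampling [11]. For convex programs, annealing needs a number of phases growing only like $\sqrt n$, up to logarithms [5].

As long as sampling is uniform, (1) cannot be improved: equality holds for $f(x)=k\|x\|$ on a narrow spherical sector of radius $d$. We therefore keep the algorithm and choose its base distribution, without reference to $f$. Write $\tau$ for the fractional covering number of the region at radius $\varepsilon/k$. We prove the following.

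- On every compact metric space, a suitable base gives $E(N^*)\le1+\ln\tau$. On convex bodies this is never worse than (1), and it is strictly better when $\varepsilon<kd/2$. On the standard simplex with $\varepsilon/k\le1/2$ fixed, it reduces the worst case from order $n$ to order $\ln n$.
- Every search that ignores rejected values, or has a uniformly bounded expected number of evaluations, needs at least $\gamma+\ln\tau$ expected improvements in the worst case. Here $\gamma=0.577\ldots$ is Euler's constant.
- If $\varepsilon/k$ is unknown, an additional $(1+o(1))\ln\ln\tau$ iterations suffice as $\tau\to\infty$. On some metric spaces this term is necessary.

The closest earlier work is finite PAS, due to Zabinsky, Wood, Steel and Baritompa [16], and its unification with the continuous theory by Bulger and Wood [2]. Applied to a covering of the region, finite PAS already gives a bound logarithmic in the covering number, and our basic upper bound is a short step from there. The main work lies in the matching lower bound, which must handle overlapping balls and adaptive sampling without changing the radius. Sukharev [13] showed that coverings govern the worst-case number of function *evaluations*. Noonan and Zhigljavsky [8] studied the advantage of nonuniform sampling in high dimension.

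## 2 Pure Adaptive Search with a Base Distribution

Consider the program

$$(P)\qquad \min_{x\in S}f(x),$$

where $S$ is a compact metric space of diameter $d>0$. The objective belongs to the class $\mathcal F_k$ of functions satisfying

$$|f(x)-f(z)|\le k\operatorname{dist}(x,z)\qquad\text{for all }x,z\in S.$$

Let $x_*$ be a minimizer and $y_*=f(x_*)$. Given an accuracy $\varepsilon>0$, put $y=y_*+\varepsilon$ and $r=\varepsilon/k$. Then $f\le y$ on the closed ball $B(x_*,r)$ of $S$.

Let $\mu$ be a Borel probability measure on $S$, called the *base*.

**Pure Adaptive Search with base $\mu$ (PAS($\mu$))**

**Step 0.** Set $j=0$ and $W_0=\infty$.

**Step 1.** If $\mu\{f<W_j\}=0$, stop. Otherwise draw $X_{j+1}$ from $\mu$ conditioned on $\{f<W_j\}$.

**Step 2.** Set $W_{j+1}=f(X_{j+1})$, increase $j$ by one, and go to Step 1.

Let $N^*(y)$ be the first $j$ with $W_j\le y$. Under the hypotheses of [15], the uniform base gives the algorithm studied there.

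**Definition** The *fractional covering number* $\tau(r)$ of $S$ is given by

$$1/\tau(r)=\sup_\mu\ \inf_{x\in S}\ \mu(B(x,r)).$$

If $m$ balls of radius $r$ cover $S$, then $\tau(r)\le m$, as the uniform measure on their centers shows. In the other direction, Fubini's theorem gives

$$1/\tau(r)\le\sup_{x\in S}\nu(B(x,r))\qquad\text{for every probability measure }\nu. \tag{2}$$

We need the following form of covering–packing duality (compare [1]).

**Lemma 2.1**

*(a) The supremum defining $1/\tau(r)$ is attained by some base $\mu_r$.*

*(b) If $p>1/\tau(r)$, there are $r'>r$ and a finitely supported probability measure $\nu$ such that $\nu(B(x,r'))\le p$ for all $x\in S$.*

*(c) For each integer $j\ge1$ there is a base $\mu^{(j)}$ with $\mu^{(j)}(B(x,r))\ge e^{-j}$ for all $x$ and all $r>0$ such that $\tau(r)\le e^j$.*

**Proof:** See Appendix. ∎

## 3 A Comparison with General Sequential Search

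A *search* chooses trial points $x_1,x_2,\ldots$ in $S$, each a measurable function of a random seed and the values already observed. It may depend on $S$, $k$ and $\varepsilon$. A trial is an *improvement* if its value is strictly below all earlier values, and is *rejected* otherwise.

Let $T$ be the first $t$ with $f(x_t)\le y$. Let $N^*(y)$ be the number of improvements up to and including time $T$, with $N^*(y)=\infty$ if $T=\infty$.

This agrees with the earlier notation, by the record argument of [15, Lemma 3.1]. If the trials are independent with law $\mu$, then after each improvement the first trial to enter the improving region has law $\mu$ conditioned on that region. The improvements therefore form a run of PAS($\mu$).

**Definition** A search is *improvement-driven* if it uses the value of a rejected trial only through the fact of rejection. It is *bounded* if $\sup_{f\in\mathcal F_k}E(T)<\infty$. It is *admissible* if it has at least one of these properties.

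PAS($\mu$) is improvement-driven. It remains so if a new base is chosen after each iteration from all previous iterates and their values. A bounded search may use every value it sees, and its bound may be arbitrarily large.

For $z>0$, define the harmonic number

$$H(z)=\sum_{j\ge1}\left(\frac1j-\frac1{j+z}\right).$$

This function is continuous and increasing, and $H(z)\ge\gamma+\ln z$. The next lemma is the core of the lower bound.

**Lemma 3.1** *Let $A_1,\ldots,A_m$ be independent exponential variables whose rates sum to one. Suppose they are uncovered in successive, possibly empty, batches of total rate at most $p$. Each batch is chosen from an independent seed and the values already uncovered. If the smallest variable is eventually uncovered with probability one, then the number $R$ of batches that lower the running minimum satisfies*

$$E(R)\ge H(1/p).$$

**Proof:** Put $\Phi(v)=-\ln(1-e^{-pv})$ and $\Phi(\infty)=0$. Let $V_t$ be the minimum after $t$ batches, with $V_0=\infty$. Condition on the past and write $v=V_{t-1}$. The variables not yet uncovered retain their independent laws. Hence the minimum $A$ of a nonempty next batch is exponential with some rate $\lambda\le p$.

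The function $G(z)=1-(1-z)^{p/\lambda}$ is concave on $[0,1]$ and vanishes at zero, so $G(z)/z$ is nonincreasing. For $u\le v$ this gives

$$P(A\le u\mid A<v)=\frac{1-e^{-\lambda u}}{1-e^{-\lambda v}}\le\frac{1-e^{-pu}}{1-e^{-pv}}=e^{-(\Phi(u)-\Phi(v))}.$$

Given $A<v$, the increment $\Phi(A)-\Phi(v)$ is thus stochastically at most a unit exponential. Consequently,

$$E\big(\Phi(V_t)-\Phi(V_{t-1})\big)\le P(V_t<V_{t-1}).$$

Sum over $t$ by monotone convergence. Eventually $V_t=\min_iA_i$, which is a unit exponential. Expanding the logarithm yields

$$E(R)\ge E\,\Phi(\min_iA_i)=\sum_{j\ge1}\frac1{j(1+jp)}=H(1/p).\quad ∎$$

**Theorem 3.2** *Let $S$ be a compact metric space and $r=\varepsilon/k$.*

*(a) Every admissible search satisfies $\sup_{f\in\mathcal F_k}E(N^*(y))\ge H(\tau(r))$. If $S$ is a convex body in $\mathbf R^n$, this remains true when $f$ is required, as in [15], to have nonzero gradient almost everywhere.*

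*(b) Every search, admissible or not, satisfies $\sup_{f\in\mathcal F_k}E(N^*(y))\ge H(\tau(2r))$.*

**Proof:** See Appendix. ∎

For part (a), we place a shallow well at each atom of the measure $\nu$ of Lemma 2.1. We rank the wells by exponential variables and deepen the best one. A trial can meet wells of total weight at most $p$, so Lemma 3.1 applies however the wells overlap.

## 4 The Distribution of Improvement

The bases that we use may have atoms. The Poisson law of [15] then becomes an inequality. Results of this kind appear in [2,16], and we include the short argument.

**Lemma 4.1** *Suppose that $p(y)=\mu\{f\le y\}>0$. For PAS($\mu$), the variable $N^*(y)-1$ is stochastically at most a Poisson variable of mean $\ln(1/p(y))$. In particular,*

$$E(N^*(y))\le1+\ln(1/p(y))\le1+\ln\big(1/\mu(B(x_*,r))\big).$$

**Proof:** Represent the values of independent trials as $Q(U_1),Q(U_2),\ldots$, where $Q$ is the quantile function of $f$ under $\mu$ and the $U_t$ are independent and uniform on $(0,1)$. Then $Q(U_t)\le y$ exactly when $U_t\le p(y)$, and every improvement is a lower record of $(U_t)$.

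The negative logarithms of these records form a unit-rate Poisson process. The number of records exceeding $p(y)$ is therefore Poisson with mean $\ln(1/p(y))$. ∎

## 5 Performance Bounds

Combining the two preceding sections gives our main result.

**Theorem 5.1** *Let $S$ be a compact metric space, $r=\varepsilon/k$ and $\tau=\tau(r)$. For every $f\in\mathcal F_k$, PAS($\mu_r$) satisfies*

$$E(N^*(y))\le1+\ln\tau.$$

*Moreover, with the infimum taken over admissible searches,*

$$\gamma+\ln\tau\ \le\ \inf\ \sup_{f\in\mathcal F_k}E(N^*(y))\ \le\ 1+\ln\tau.$$

**Proof:** The upper bound follows from Lemmas 2.1(a) and 4.1. The lower bound follows from Theorem 3.2(a). ∎

The two sides differ by $1-\gamma<0.43$ for every region and accuracy. In particular, revising the base during the run saves less than half an iteration in the worst case.

To compare with (1), we estimate $\tau$ in Euclidean space. Let $w=E\max_{x\in S}\langle G,x\rangle$ be the Gaussian width of $S$, where $G$ is a standard normal vector. The following are fractional forms of classical covering estimates.

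**Lemma 5.2** *Let $S\subset\mathbf R^n$ be compact with diameter $d$, and let $0<r\le d$. Then $\tau(r)\le(1+d/r)^n$. If $S$ is a convex body, then*

$$\tau(r)\le\min\left\{(d/r)^n,\ \ (1+d/2r)^n,\ \ 2e^{2w^2/r^2}\right\}.$$

*If $S$ is the convex hull of $v$ points, then $\tau(r)\le v^{\lceil d^2/2r^2\rceil}$.*

**Proof:** See Appendix, where a base is constructed for each bound. ∎

**Corollary 5.3** *For every $k$-Lipschitz objective on a convex body in $\mathbf R^n$ of diameter $d$, and $0<\varepsilon\le kd$, PAS($\mu_r$) satisfies*

$$E(N^*(y))\le1+\min\left\{n\ln\frac{kd}{\varepsilon},\ \ n\ln\Big(1+\frac{kd}{2\varepsilon}\Big),\ \ \ln2+2\Big(\frac{kw}{\varepsilon}\Big)^2\right\}.$$

*On a polytope with $v$ vertices it also satisfies*

$$E(N^*(y))\le1+\left\lceil\tfrac12(kd/\varepsilon)^2\right\rceil\ln v.$$

For a Euclidean ball, (2) with uniform $\nu$ gives $\tau(r)\ge(d/2r)^n$. Hence the factor $2$ gained in the second bound is best possible for admissible searches as $\varepsilon\to0$.

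On other regions the gain is much larger. Let $S=\{x\in\mathbf R^{n+1}:x\ge0,\ \sum x_i=1\}$ and fix $r\le1/2$. For $f(x)=k(1-x_1)$, the target set has relative volume $r^n$. Uniform PAS therefore takes exactly $1+n\ln(1/r)$ expected iterations [15, Corollary 5.1]. By contrast, Corollary 5.3 gives $1+\lceil r^{-2}\rceil\ln(n+1)$ for *every* $f\in\mathcal F_k$.

This logarithmic order is optimal for admissible searches. Put $m=\lfloor1/(4r^2)\rfloor$, take $n\ge m$, and let $\nu$ be the law of the barycenter of a uniformly chosen set of $m$ vertices. Two such barycenters in one ball of radius $r$ share at least $m/2$ vertices. Each ball thus has $\nu$-measure at most $2^m(m/(n+1))^{m/2}$, and (2) gives

$$\ln\tau(r)\ge\frac m2\ln\frac{n+1}{4m}.$$

Unlike the uniform base, $\mu_r$ depends on $\varepsilon/k$. The familiar device of mixing over scales (see, for example, [3]) removes this dependence. The leading term of the resulting overhead cannot in general be reduced.

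**Theorem 5.4**

*(a) Every compact metric space has a single base such that, for all $k,\varepsilon>0$ and $f\in\mathcal F_k$, PAS satisfies*

$$E(N^*(y))\le2+\ell+\ln(\ell+4)+2\ln\ln(\ell+4),\qquad \ell=\ln\tau(\varepsilon/k).$$

*(b) For every integer $K\ge2$ there is a finite metric space with the following property. For any search that does not depend on $\varepsilon$, there are $f\in\mathcal F_1$ and $\varepsilon>0$ with $\ell=\ln\tau(\varepsilon)\ge\ln(2K)$ and*

$$E(N^*(y))\ge\ell+\ln\ell-\ln4.$$

**Proof:** See Appendix. ∎

On convex bodies there is also an explicit base that needs no tuning and benefits from smoothness when it is present. Let $\Pi$ denote Euclidean projection onto $S$.

**Theorem 5.5** *Let $S\subset\mathbf R^n$ be a convex body of diameter $d$. Let $\mu$ be the law of $\Pi Z$, where $Z$ has density proportional to $(d/2+\operatorname{dist}(z,S))^{-(n+1)}$ on $\mathbf R^n$. For all $k,\varepsilon>0$ and $f\in\mathcal F_k$, PAS($\mu$) satisfies*

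$$E(N^*(y))\le1+n\ln\frac{kd}{2\varepsilon}+\ln(n+1)+(n+1)\ln\Big(1+\frac{2\varepsilon}{kd}\Big).$$

*If $f$ also has an $L$-Lipschitz gradient of norm at most $k$ on $S$, with $L>0$, then*

$$E(N^*(y))\le1+\frac n2\ln\frac{Ld^2}{8\varepsilon}+\ln(n+1)+(n+1)\ln\Big(1+\frac2d\Big(\frac kL+\sqrt{\frac{2\varepsilon}L}\Big)\Big).$$

**Proof:** See Appendix. ∎

The first bound improves (1) when $n\ge2$ and $\varepsilon/kd$ is sufficiently small. The second halves the coefficient of $\ln(1/\varepsilon)$, even for a minimizer on the boundary. The linear example above shows that uniform PAS does not achieve this.

All these bounds count conditional draws, as (1) does. They do not give an efficient way to make those draws or to compute $\mu_r$. Plain rejection sampling runs PAS($\mu_r$) to accuracy $\varepsilon$ in at most $\tau(r)$ expected evaluations. This is polynomial in the number of vertices of a polytope when $kd/\varepsilon$ is fixed, but it can be exponential in $n$ for other regions.

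## Appendix

### Proof of Lemma 2.1

We begin with a compactness observation. Suppose that $r_i\to r_0\ge0$, $q_i\to q$, and $\mu_i(B(x,r_i))\ge q_i$ for all $x$. Let $\mu$ be a weak limit point of $(\mu_i)$. Since balls are closed, the portmanteau theorem gives $\mu(B(x,s))\ge q$ for every $s>r_0$. By continuity from above,

$$\mu(B(x,s))\ge q\qquad\text{for all }x\in S\text{ and }s\ge r_0. \tag{3}$$

For (a), apply (3) to a maximizing sequence. For (c), apply it to $\mu_{r_i}$, where $\tau(r_i)\le e^j$ and $r_i$ tends to the infimum of such radii. These radii exist because $\tau(d)=1$.

For (b), let $E_i$ be a finite $1/i$-net of $S$. Consider the matrix game on $E_i\times E_i$ with payoff $\mathbf 1\{\operatorname{dist}(z,c)\le r+2/i\}$. Let $q_i$ be its value, and let $\mu_i$ and $\nu_i$ be optimal strategies of the maximizer and minimizer. By the triangle inequality,

$$\mu_i(B(x,r+3/i))\ge q_i\ge\nu_i(B(x,r+1/i))\qquad\text{for all }x\in S.$$

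By (3), every limit point of $(q_i)$ is at most $1/\tau(r)$. Thus $q_i<p$ for some $i$. Take $\nu=\nu_i$ and $r'=r+1/i$. ∎

### Proof of Theorem 3.2(a)

Fix $p>1/\tau(r)$, and take $r'$ and $\nu$ from Lemma 2.1(b). Let $\nu$ have atoms $c_1,\ldots,c_m$ with positive masses $\nu_1,\ldots,\nu_m$. We construct a random $f\in\mathcal F_k$, independent of the seed, and bound the average of $N^*(y)$ from below.

*Step 1: The objective.* Fix $s\in(r,r')$ and $\kappa\in(\varepsilon/s,k)$. Let $\delta,\eta>0$ satisfy

$$\kappa s>\varepsilon+2\delta,\qquad \eta<\min(\kappa,k-\kappa),\qquad \eta d\le\delta.$$

Choose mutually independent variables $\rho_i$, uniform on $[s,r']$, and $A_i$, exponential with rate $\nu_i$. Let $I$ be the index of the smallest $A_i$. Define

$$a_i=\frac{\delta A_i}{1+A_i},\qquad \varphi_i(x)=\delta-\kappa\big(\rho_i-\operatorname{dist}(x,c_i)\big),\qquad h(x)=\operatorname{dist}(x,c_1),$$

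$$g=\min\Big\{\delta,\ \min_i\max(a_i,\varphi_i)\Big\},\qquad f_0=g+\eta h,\qquad f=\min(g,\varphi_I)+\eta h.$$

Then $f\in\mathcal F_k$, $f_0>0$, and

$$y_*\le f(c_I)\le2\delta-\kappa s<-\varepsilon. \tag{4}$$

On a convex body, the gradient of $\min(g,\varphi_I)$ has norm $0$ or $\kappa$ almost everywhere, while that of $\eta h$ has norm $\eta$. Hence $\nabla f\ne0$ almost everywhere.

*Step 2: What a trial reveals.* Run the search on $f_0$. Let $b_t$ be the best value after $t$ trials, with $b_0=\infty$. Put

$$\theta_t=\begin{cases}\min\{\delta,\ b_{t-1}-\eta h(x_t)\}&\text{in the improvement-driven case,}\\ \delta&\text{in the bounded case,}\end{cases}$$

and let $C_t=\{i:\varphi_i(x_t)<\theta_t\}$. We say that trial $t$ *probes* the indices in $C_t$. Their centers lie in $B(x_t,r')$, so their total rate is at most $p$.

Let $g_t$ be the expression for $g(x_t)$ with the inner minimum restricted to $C_t$. If $\theta_t=\delta$, then $g(x_t)=g_t$. If $\theta_t<\delta$, the trial improves exactly when $g(x_t)<\theta_t$. This is equivalent to $g_t<\theta_t$, and in that event $g(x_t)=g_t$.

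In both cases, the information that the search uses from trial $t$ is determined by the past, the radii, and $(A_i)_{i\in C_t}$. If the radii are included in the seed, the newly probed variables therefore form batches as in Lemma 3.1.

*Step 3: Passing from $f_0$ to $f$.* Let $T_0$ be the first time that $I$ is probed. When $\varphi_I(x_t)\ge\theta_t$, replacing $g$ by $\min(g,\varphi_I)$ changes neither the information used by the search nor its best value. The runs on $f_0$ and $f$ thus have the same trial points through time $T_0$, and the same best values before $T_0$.

The run on $f$ has $T\ge T_0$. Otherwise (4) would give $f(x_T)<0$, and so $\varphi_I(x_T)+\eta h(x_T)<0<b_{T-1}$. This would put $I$ in $C_T$, a contradiction.

If $P(T_0=\infty)>0$, the average of $N^*(y)$ is infinite and we are done. Otherwise, let $R\le m$ be the number of trials that lower the smallest probed $A_i$. All of them occur by time $T_0$, and Lemma 3.1 gives $E(R)\ge H(1/p)$.

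*Step 4: These trials are improvements.* Let $\mathcal G$ be the event that $a_1,\ldots,a_m,\delta$ differ pairwise by more than $\eta d$. In the bounded case, require also that $\varphi_i(x_t)\le0$ whenever $i$ is first probed at a time $t\le T_0$.

Suppose that $\mathcal G$ occurs and that trial $t$ uncovers a new minimum $A_i$. Let $a$ be the smallest of $\delta$ and the previously probed $a_j$. By Step 2, every earlier improving value is at least $a$. Hence

$$a_i+\eta h(x_t)<a\le b_{t-1}.$$

We also have $\varphi_i(x_t)+\eta h(x_t)<b_{t-1}$. This follows from $i\in C_t$ in the improvement-driven case, and from $\varphi_i(x_t)\le0<a_i$ in the bounded case. Thus $f(x_t)\le f_0(x_t)<b_{t-1}$. So $N^*(y)\ge R$ on $\mathcal G$, and

$$\sup_{f\in\mathcal F_k}E(N^*(y))\ge H(1/p)-mP(\mathcal G^c). \tag{5}$$

*Step 5: The exceptional event.* For fixed $\delta$, the separation condition fails with probability tending to zero as $\eta\to0$. This suffices in the improvement-driven case.

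In the bounded case let $C=\sup_{f\in\mathcal F_k}E(T)$. Then $P(T_0>M)\le C/M$ for every positive integer $M$. Fix $i$, and run the search on the function $f_0$ formed with index $i$ omitted. Its trial points $x'_t$ are independent of $\rho_i$. They agree with $x_t$ up to and including the first probe of $i$.

The event $0<\varphi_i(x'_t)<\delta$ confines $\rho_i$ to an interval of length $\delta/\kappa$. By a union bound over $i$ and $t\le M$, the additional condition in $\mathcal G$ fails with probability at most

$$\frac CM+\frac{mM\delta}{\kappa(r'-s)}.$$

Choose $M$ large, then $\delta$ small, then $\eta$ small. This makes $P(\mathcal G^c)$ arbitrarily small, so the supremum in (5) is at least $H(1/p)$. Letting $p\downarrow1/\tau(r)$ finishes the proof. ∎

### Proof of Theorem 3.2(b)

Let $c_1,\ldots,c_m$ be a maximal set with pairwise distances exceeding $2r$. By maximality, $m\ge\tau(2r)$. Choose $\rho>r$ so that the open balls of radius $\rho$ about these points are disjoint.

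Put $\delta=k(\rho-r)$ and $\varphi_i=k\operatorname{dist}(\cdot,c_i)-\varepsilon$. Let the $a_i$ be independent and uniform on $(0,\delta)$, with $a_I$ the smallest. Define

$$f_0=\min\Big\{\delta,\ \min_i\max(a_i,\varphi_i)\Big\},\qquad f=\min(f_0,\varphi_I).$$

Then $f\in\mathcal F_k$ and $y=0$.

Run the search on $f_0$. Let $V$ be the least $a_i$ among balls in which an improvement has occurred, with $V=\delta$ if there is none. The best value $b$ always satisfies $b\ge V$. Adjoin to the history all $a_i\ge V$, and call the other indices *live*.

A trial outside the live balls reveals nothing new. A trial $x$ in a live ball $i$ improves exactly when $\varphi_i(x)<b$, a condition determined by the history. If it is rejected, its value is the known number $\varphi_i(x)$. If it improves, $V$ becomes $a_i$.

By induction, the live levels are conditionally independent and uniform on $(0,V)$. Each improvement in a live ball therefore replaces the number $q$ of live indices by a uniform element of $\{0,\ldots,q-1\}$. Starting from $m$, this chain takes $H(m)$ expected steps to reach zero.

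It reaches zero at the first improvement in ball $I$. Any trial with $\varphi_I<a_I$ would be such an improvement. Before that time, therefore, the runs on $f$ and $f_0$ agree and the target has not been reached. If that time is infinite with positive probability, so is $N^*(y)$. In either case the average of $N^*(y)$ is at least $H(m)\ge H(\tau(2r))$. ∎

### Proof of Lemma 5.2

Let $\mathbb B$ be the Euclidean unit ball and $\omega_n$ its volume. The isodiametric inequality says that a compact set of diameter $D$ has volume at most $\omega_n(D/2)^n$. Hence

$$\operatorname{vol}(S+t\mathbb B)\le\omega_n(d/2+t)^n. \tag{6}$$

*Compact sets.* The balls of radius $r$ about a maximal subset with pairwise distances exceeding $r$ cover $S$. The corresponding Euclidean balls of radius $r/2$ are disjoint and lie in $S+(r/2)\mathbb B$. By (6), there are at most $(1+d/r)^n$ of them.

*Convex bodies.* The ball $B(x,r)$ contains $x+(r/d)(S-x)$. The uniform base therefore gives $\tau(r)\le(d/r)^n$, as in [15].

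Next, let $Z$ be uniform on $S+r\mathbb B$. Since $\Pi$ is nonexpansive and fixes $S$, every $x\in S$ satisfies

$$P(\|\Pi Z-x\|\le r)\ge P(\|Z-x\|\le r)\ge(1+d/2r)^{-n}.$$

The width bound is a version of Sudakov's inequality. We derive it from the Wills functional, whose relation to metric entropy is studied in [7]. McMullen's inequality [6] (see also [14]) states, after rescaling, that for a convex body $S$ and $\sigma>0$,

$$\mathcal W:=(2\pi\sigma^2)^{-n/2}\int_{\mathbf R^n}e^{-\operatorname{dist}(z,S)^2/2\sigma^2}\,dz\le e^{w/\sigma}.$$

Take $\sigma=r^2/(2w)$, and let $Z$ have density proportional to the integrand. For each $x\in S$, this density is at least $1/\mathcal W$ times that of $x+\sigma G$.

The projection inequality for $X=\Pi(x+\sigma G)$ gives $\|X-x\|^2\le\sigma\langle G,X-x\rangle$. Hence $E\|X-x\|^2\le\sigma w=r^2/2$. By Markov's inequality,

$$P(\|\Pi Z-x\|\le r)\ge\frac1{2\mathcal W}\ge\tfrac12e^{-2w^2/r^2}.$$

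*Polytopes.* We use Maurey's argument [10]. Write $x\in S$ as the mean of a random vertex $Y$. With $Y'$ an independent copy,

$$E\|Y-x\|^2=\tfrac12E\|Y-Y'\|^2\le d^2/2.$$

The average of $m=\lceil d^2/2r^2\rceil$ independent copies thus has mean squared distance at most $r^2$ from $x$. So some average of $m$ vertices lies within $r$ of $x$. There are at most $v^m$ such averages. ∎

### Proof of Theorem 5.4

(a) Take $\mu=\sum_{j\ge1}\alpha_j\mu^{(j)}$, with $\mu^{(j)}$ from Lemma 2.1(c) and

$$\alpha_j=\frac1{\ln(j+e-1)}-\frac1{\ln(j+e)}\ge\frac1{(j+e)\ln^2(j+e)}.$$

These weights sum to one. For $j=\lfloor\ell\rfloor+1$ we have $\mu(B(x_*,r))\ge\alpha_je^{-j}$ and $j+e\le\ell+4$. Now apply Lemma 4.1.

(b) Let $S$ consist of clusters $1,\ldots,K$. Cluster $j$ has $K2^j$ points at mutual distance $4^{-j}$, and points in different clusters are at distance $1$. Put $\varepsilon_j=4^{-j}/2$. At this radius, balls in the first $j$ clusters are singletons, and each later cluster is a single ball. Thus

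$$K2^j\le\tau(\varepsilon_j)\le K2^{j+1}\le e^{2K}. \tag{7}$$

Let $\pi$ be a uniform random permutation of $\{1,\ldots,K\}$, and let $J=\pi^{-1}(1)$. Take independent uniform variables $U_x\in(0,1)$. For $x$ in cluster $j$, set

$$f_0(x)=\frac{4^{-K}}{2(K+1)}\big(\pi(j)+U_x\big).$$

Obtain $f$ by lowering the smallest value to $-\varepsilon_J$. Then $f\in\mathcal F_1$, and only its minimizer is within $\varepsilon_J$ of optimal. The runs on $f$ and $f_0$ agree until that point is tried. We may assume that it is tried almost surely, since otherwise the average cost is infinite. Whenever the run on $f_0$ would never again visit a new point, complete it by visiting the remaining points in a fixed order.

Listed in order of first visit, the values $\pi(j)$ form a uniform permutation, which has $H(K)$ expected records. Given $\pi$, the variables $U_x$ of cluster $J$, in order of first visit, are independent and uniform. They have $H(K2^J)$ expected records.

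Each record of either kind is an improvement that occurs no later than the trial of the minimizer. Only the first visit to cluster $J$ is counted twice. With $\ell=\ln\tau(\varepsilon_J)$, it follows from (7) that

$$E\big(N^*(y)-\ell-\ln\ell\big)\ge(\ln K+\gamma)+(\gamma-\ln2)-1-\ln(2K)>-\ln4.$$

Some realization of $(f,\varepsilon_J)$ therefore has the stated property. ∎

### Proof of Theorem 5.5

By integration over level sets and (6), the normalizing constant of the density is

$$(n+1)\int_0^\infty\frac{\operatorname{vol}(S+t\mathbb B)}{(d/2+t)^{n+2}}\,dt\le\frac{2(n+1)\omega_n}d.$$

Consequently, whenever $\operatorname{dist}(z,S)\le b$,

$$P(\|Z-z\|\le\rho)\ge\frac1{n+1}\Big(\frac{2\rho}d\Big)^n\Big(1+\frac{2(b+\rho)}d\Big)^{-(n+1)}. \tag{8}$$

For the first bound take $z=x_*$, $b=0$ and $\rho=\varepsilon/k$. The event in (8) implies $f(\Pi Z)\le y$, so Lemma 4.1 applies.

For the second bound we project from outside along a normal direction, an idea used in Dudley's approximation of convex bodies [4]. Put

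$$u=\nabla f(x_*),\qquad z=x_*-u/L,\qquad b=k/L,\qquad \rho=\sqrt{2\varepsilon/L}.$$

Suppose that $\|Z-z\|\le\rho$, and let $\xi=\Pi Z-x_*$. The projection inequality gives $\langle Z-\Pi Z,\xi\rangle\ge0$. Since $Z-\Pi Z=(Z-z)-u/L-\xi$, we obtain

$$\langle u,\xi\rangle\le L\big(\rho\|\xi\|-\|\xi\|^2\big).$$

The Lipschitz condition on the gradient now yields

$$f(\Pi Z)-y_*\le\langle u,\xi\rangle+\tfrac L2\|\xi\|^2\le L\big(\rho\|\xi\|-\tfrac12\|\xi\|^2\big)\le\tfrac L2\rho^2=\varepsilon.$$

Thus $p(y)$ is at least the right side of (8), and Lemma 4.1 completes the proof. ∎
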